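# Exponential Lower Bounds for Compositional Kernels with Arbitrary Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible Gaussian process kernels are commonly built from sums, products and learned feature maps. The Neural Kernel Network (NKN) of Sun et al. (2018) is universal for stationary kernels, but the cost of this universality has not been determined. We prove lower bounds on size that hold at any depth, for coarse approximation, and with arbitrary feature maps supplied for free. First, a kernel with a flat spectrum has no small network if its squared modulus has a large spectral gap. For example, the $N$-dimensional covariance of a vibrating beam can be evaluated in time $\operatorname{polylog}N$, yet needs size $N^{1/3-o(1)}$ in general and the optimal $N^{1-o(1)}$ at moderate degree. Second, complex-valued units can be exponentially more compact than real ones. For every $\varepsilon>0$, there is a real kernel with a complex network of size $O_\varepsilon(n)$ such that no real network of size $2^n$ captures more than an $\varepsilon$ fraction of it. Both results imply lower bounds on sample complexity for trained kernels.

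## 1 Introduction

The predictions of a Gaussian process (GP) are governed by its kernel, and a standard way to design one is to combine simple kernels by operations that preserve positive definiteness. The Automatic Statistician searches over sums and products (Duvenaud et al., 2013; Lloyd et al., 2014). Spectral mixtures add up products of Gaussian and cosine kernels (Wilson & Adams, 2013). Deep kernel learning applies such kernels to the outputs of a neural network (Wilson et al., 2016).

Sun et al. (2018) arranged sums and products into a trainable circuit, the NKN. They proved that narrow NKNs approximate all stationary kernels, with no bound on the depth required. They also found a kernel that needs $n+1$ cosine primitives but only one complex primitive, and they suggested combining NKNs with deep feature maps. This leaves two questions. Does every kernel that is cheap to evaluate have a small compositional approximation? And how much do complex units save when we count the whole network and allow any real primitives?

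In this paper we answer both questions in a model where every feature map is free. The first answer is no. Compare

$$K_{\rm string}(x,y)=\frac2N\sum_{j=1}^{N/2}\cos\big(j(x-y)\big),\qquad K_{\rm beam}(x,y)=\frac2N\sum_{j=1}^{N/2}\cos\big(j^2(x-y)\big),$$

whose frequencies are those of a vibrating string and of a simply supported beam. They have the same eigenvalues, and both can be evaluated in polylogarithmic time. When $N$ is a power of two, the first has a network of size $O(\log N)$. For the second, no network of moderate degree does substantially better than listing its frequencies. This follows from a general criterion based on a spectral gap (Theorem 1).

The answer to the second question is that the saving can be exponential (Theorem 2). For an explicit family of time series kernels, we determine the best accuracy of real networks over a wide range of sizes, up to constants in the exponent.

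Free features make Fourier analysis unavailable, because the units need not be stationary or even continuous. We work with operators instead. We show that every small network equals a low-rank kernel plus a short sum of products, each having a factor with no large eigenvalue (Theorem 5). We then show that such factors move variance out of the target's function space.

## 2 Background

### 2.1 Kernels as Operators

Fix a probability space $(\mathcal X,\mu)$, and let $\mathbb E$ average over independent $x,y\sim\mu$. A *kernel* is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where the feature map $\Phi$ is measurable with values in a separable Hilbert space. Its *rank* is the least possible dimension of that space. We write $k\preceq k'$ if $k'-k$ is a kernel.

If $\operatorname{tr}k=\mathbb E\,k(x,x)$ is finite, we identify $k$ with its integral operator on $L^2(\mu)$. This operator has the same nonzero eigenvalues as $\mathbb E\,\Phi\Phi^*$, so its norm is

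$$\|k\|=\sup_{|z|=1}\mathbb E\,|z^\top\Phi(x)|^2. \tag{1}$$

We write $A\circ B$ for the pointwise product and $AB$ for the operator product. Logarithms are natural.

### 2.2 Flat Kernels

Our targets spread their variance evenly over a finite-dimensional space.

**Definition 1.** A kernel $K$ is *flat* of dimension $N\ge2$ if $K(x,x)=1$ and $P=NK$ is the orthogonal projection onto an $N$-dimensional space $V\subset L^2(\mu)$. We set
$$\gamma(K)=\big\|\,N|K|^2-1\,\big\|.$$

The function $N|K(x,y)|^2$ is the transition density of a reversible random walk, and $\gamma(K)$ is its second eigenvalue.

On a torus with the uniform measure, every set $S$ of $N$ integer frequencies gives a flat kernel $K=\frac1N\sum_{\xi\in S}e^{i\xi\cdot(x-y)}$. Expanding $|K|^2$ gives

$$\gamma(K)=\frac1N\max_{\nu\ne0}\#\{(\xi,\xi')\in S^2:\ \xi-\xi'=\nu\}. \tag{2}$$

## 3 The Cost of Composition

### 3.1 Architecture

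**Definition 2.** A *network* of size $s$ is a sequence of kernels $k_1,\dots,k_s$ with output $k_s$. Each $k_j$ is one of the following, with $i,l<j$:

- a **leaf** $f(x)\overline{f(y)}$, where $f:\mathcal X\to\mathbb C$ is any measurable function;
- a **sum** $ak_i+bk_l$, where $a,b\ge0$;
- a **product** $k_i\circ k_l$.

The network is *real* if all the functions $f$ are real. A leaf has degree 1, a sum has the larger degree of its inputs, and a product has the sum of their degrees. The degree $\Delta$ of the network is that of its output, so $\Delta\le2^s$.

We always assume that the output has finite, nonzero trace.

**Learned features.** Composing a network with any map of the inputs leaves its size unchanged. Rescaling to $f(x)k(x,y)\overline{f(y)}$ costs two units. No computational or smoothness restriction is placed on these maps.

**Relation to the NKN.** Up to a constant factor, size counts the connections of an NKN. With $p$ layers of pairwise products, the degree is at most $2^p$. Polynomial activations with nonnegative coefficients are networks, and taking the real part of the output increases the size to at most $2s+1$. Section 3.6 handles primitives of infinite rank.

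### 3.2 Measuring Approximation

Uniform error is too weak a measure for regression. Random Fourier features approximate $K_{\rm beam}$ uniformly within $\varepsilon$ using $O(\varepsilon^{-2}\log(N/\varepsilon))$ cosines (Rahimi & Recht, 2007), although they span almost none of $V$. We instead measure how much of the target's variance the model reproduces.

**Definition 3.** Let $K=P/N$ be flat, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $PkP/\operatorname{tr}k$ on $V$. The *overlap* of $k$ with $K$ is
$$\operatorname{ov}(K,k)=\sum_{i=1}^N\min(\lambda_i,1/N)\in[0,1].$$

For stationary kernels on a torus, the overlap is one minus the total variation distance between the normalized spectral measures. In general, it bounds the trace-norm error (Appendix A):

$$\tfrac12\big\|K-k/\operatorname{tr}k\big\|_1\ \ge\ 1-\operatorname{ov}(K,k). \tag{3}$$

A small overlap therefore forces an error close to the largest possible.

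### 3.3 A Spectral Gap Forces Large Networks

Our first result applies to real and complex networks alike (proof in Appendix C).

**Theorem 1.** *Let $K$ be flat, and let $k$ be computed by a network of size $s$ and degree $\Delta$. Put $\Lambda=\log(1+10s\Delta)$. Then*
$$\operatorname{ov}(K,k)\le5\big(\gamma(K)\,s\,\Lambda^2\big)^{1/5}.$$

Since $\Lambda=O(s)$, constant overlap requires size $\Omega(\gamma(K)^{-1/3})$ at every depth.

**Example 1 (Beam).** Take $S=\{\pm j^2:1\le j\le N/2\}$. Let $d(\nu)$ be the number of divisors of a positive integer $\nu$. Each of the equations $j^2-l^2=\nu$ and $j^2+l^2=\nu$ has at most $d(\nu)$ solutions in positive integers. Hence (2) and the divisor bound give
$$\gamma(K_{\rm beam})\le\frac3N\max_{\nu\le N^2}d(\nu)=N^{-1+o(1)}.$$
A network with constant overlap must therefore have
$$s\ge N^{1-o(1)}\ \text{ if }\log\Delta\le N^{o(1)},\qquad s\ge N^{1/3-o(1)}\ \text{ in all cases}.$$
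The first bound is optimal, since the defining sum is a network of size $O(N)$.

Hiary (2011, Theorem 1.1) showed that $\sum_{j=0}^M e^{2\pi i(aj+bj^2)}$ can be computed within $\varepsilon$ in time polynomial in $\log(M/\varepsilon)$. Composition is thus exponentially more expensive than evaluation for this kernel. By contrast, for $N=2^{p+1}$ and $z=e^{i(x-y)}$,
$$K_{\rm string}=\frac2N\operatorname{Re}\Big[z\prod_{l=0}^{p-1}\big(1+z^{2^l}\big)\Big],$$
which has size $O(\log N)$.

**Example 2 (Waves).** On the two-dimensional torus, the frequencies $\{\xi\in\mathbb Z^2:|\xi|^2=m\}$ give a prior on solutions of the Helmholtz equation. Distinct circles meet in at most two points, so $\gamma\le2/N$. The frequencies $\{(j,j^2):1\le j\le N\}$ give a prior on solutions of the Schrödinger equation, with $\gamma=1/N$. The same size bounds hold in both cases.

**The role of positivity.** Theorem 1 depends on the weights being nonnegative. With complex weights, polarization expresses $f(x)$ or $f(y)$ as a combination of four leaves. A network could then read the binary digits of its inputs and simulate Hiary's algorithm, reaching uniform error $\varepsilon$ at size $\operatorname{polylog}(N/\varepsilon)$.

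### 3.4 Complex-Valued Units

For integers $n\ge1$ and $q\ge2$, define on the circle

$$Q(x,y)=\prod_{j=0}^{n-1}\ \sum_{l=0}^{q-1}e^{i4^{qj+l}(x-y)},\qquad K_{n,q}=q^{-n}\operatorname{Re}Q.$$

Each factor is a sum over powers of four, as in Example 1 of Sun et al. (2018). The $q^n$ frequencies of $Q$ are distinct and positive, so $K_{n,q}$ is a real flat kernel of dimension $N=2q^n$. The following theorem compares its complex and real representations (proof in Appendix D).

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

1. *$K_{n,q}$ is the real part of a network of size at most $3nq$ whose only leaf is $e^{i(x-y)}$.*
2. *If $k$ is computed by a real network of size $s$, then for every integer $t\ge1$,*
$$\operatorname{ov}(K_{n,q},k)\le2(2/3)^t+\frac{(C^t\,64^n s^3)^t}{N}.$$
3. *Let $s\ge\max(2^n,16n^2q^2)$ and $\tau=\log N/\log s$. The supremum $\omega(s)$ of the overlap over real networks of size at most $s$ satisfies*
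$$4^{-\tau}\le\omega(s)\le C\,2^{-c\tau}.$$

Given $\varepsilon>0$, fix $q$ with $Cq^{-c}\le\varepsilon$. For large $n$, complex networks represent $K_{n,q}$ exactly at size $O_\varepsilon(n)$, while every real network of size $2^n$ has overlap at most $\varepsilon$.

The mechanism is visible in the identity
$$\operatorname{Re}A\circ\operatorname{Re}B=\tfrac12\operatorname{Re}(A\circ B)+\tfrac12\operatorname{Re}(A\circ\overline B).$$
Imitating a complex product in this way wastes half of the variance. We prove that no choice of real features avoids a comparable loss.

### 3.5 Learning

Small overlap has a statistical cost, even when the kernel is trained. Let $K$ be real and flat, and draw $f\sim\mathcal{GP}(0,K)$, so that $\mathbb E\|f\|_{L^2}^2=1$. We observe $f$ at $m$ independent points drawn from $\mu$, with independent $\mathcal N(0,\sigma^2)$ noise.

For a kernel $k$ of trace one and a noise-to-signal ratio $\lambda>0$, the GP posterior mean is
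$$\hat f=k(\cdot,X)\big(k(X,X)+\lambda I\big)^{-1}\mathbf y.$$
The next theorem compares the correct prior with a trained one (proof in Appendix E).

**Theorem 3.** *The posterior mean under the correct model satisfies $\mathbb E\|f-\hat f\|^2\le(1+\sigma^2)N/m$.*

*Now let $0<\omega\le\varepsilon$, and let $\mathcal K$ be a family of at most $e^{\varepsilon N}$ real kernels of trace one, each having overlap at most $\omega$ with $K$. If $k\in\mathcal K$ and $\lambda\ge\lambda_0>0$ are chosen from the data by any rule, then*
$$\big(\mathbb E\|f-\hat f\|^2\big)^{1/2}\ge1-\sqrt{6\varepsilon}-\sqrt{\frac{(1+\sigma^2)\,\omega\,m}{4\varepsilon\lambda_0N}}.$$

This covers marginal likelihood training of the architecture, weights and feature maps, provided they are described by at most $\varepsilon N$ bits. Some such restriction is necessary, since otherwise the Bayes estimate itself could serve as a leaf.

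For $K_{\rm beam}$, fix $\sigma$, $\lambda_0$ and a small $\varepsilon$. The correct kernel reaches any fixed accuracy with $O(N)$ observations. Trained networks of size $N^{o(1)}$ need at least $N^{6/5-o(1)}$.

### 3.6 Standard Primitive Kernels

Linear and cosine kernels are short sums of leaves. The periodic kernel is a radial basis function (RBF) kernel of sine and cosine features. It remains to treat RBF and rational quadratic kernels, whose lengthscales we absorb into the features (proof in Appendix F).

**Proposition 4.** *Let $R\ge2$ and $0<\varepsilon<1/2$. Let $k$ be the output of a network of size $s$ and degree $\Delta$ whose leaves may also be*
$$e^{-|\psi(x)-\psi(y)|^2/2}\qquad\text{or}\qquad\big(1+|\psi(x)-\psi(y)|^2\big)^{-\alpha}.$$
*Each such leaf may have its own measurable $\psi:\mathcal X\to\mathbb R^d$ with $|\psi|\le R$, and its own $\alpha\in(0,R]$.*

*Then there is an ordinary network $\tilde k$ of size $O\big(s(d+\log^3(R\Delta/\varepsilon))\big)$ and degree $(R\Delta/\varepsilon)^{O(1)}$ such that $\operatorname{ov}(K,k)\le\operatorname{ov}(K,\tilde k)+\varepsilon$ for every flat $K$. It is real if the original network is real.*

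Our bounds therefore apply to NKNs with the usual primitives, to spectral mixtures, and to deep kernel learning with either of these on top. For instance, suppose that $\log(R\Delta)\le N^{o(1)}$. Constant overlap with $K_{\rm beam}$ then requires $sd\ge N^{1-o(1)}$, however large the network that computes the features.

## 4 Related Work

The closest result on kernel composition is Example 1 of Sun et al. (2018). It counts distinct primitives, restricts the real primitives to cosines, and gives a linear gap. Theorem 2 counts all units, allows every real feature, and gives an exponential gap. We know of no earlier superpolynomial size bound for kernel networks with free features.

Our main ideas have counterparts in monotone arithmetic complexity. Schnorr (1976) and Gashkov & Sergeev (2012) obtained lower bounds from sets of exponents that contain no large sumsets; see also Jukna (2015). Valiant (1980) proved that subtraction can save exponentially many operations. Decomposing a circuit into a short sum of products goes back to Hyafil (1979) and Valiant. Those arguments track monomials in fixed input variables, and the same approach applies to stationary leaves. With arbitrary leaves there is no fixed basis of monomials, and features can have arbitrary linear dependencies. Theorem 5 replaces the count of monomials by rank and operator norm. Lemma 8 is an operator analogue of the counting argument of Kővári, Sós & Turán (1954), and Lemma 7 uses an increment argument in the style of Frieze & Kannan (1999).

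For probabilistic circuits, Martens & Medabalimi (2014) proved lower bounds under decomposability assumptions. Glasser et al. (2019) and Loconte et al. (2025) separated squared models with real and complex parameters. In that setting, a complex square is a sum of two real squares. Theorem 2 shows that kernel networks admit no efficient simulation of this kind. Real and complex tensor products also differ in quantum networks (Renou et al., 2021).

Another line of work shows that kernel methods learn certain function classes poorly (Ben-David et al., 2002; Kothari & Livni, 2019; Giordano et al., 2022; Ganguli & Constantinescu, 2026). Our targets are themselves GPs, so a suitable kernel learns them optimally. The obstruction lies in constructing that kernel by composition.

## 5 Conclusion

Sums, products and learned features are universal, but they can be exponentially inefficient on simple one-dimensional covariances. A spectral gap certifies this inefficiency. Within the compositional model, complex units can reduce size exponentially.

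Two quantitative questions remain. We have not closed the gap between $N^{1/3-o(1)}$ and $N$ for networks of unrestricted degree. We have also determined the real size–accuracy tradeoff only in the range of Theorem 2(3).

## A Properties of the Overlap

Fix a flat kernel $K=P/N$. For a kernel $A$ of finite trace, put
$$J(A)=\sum_{i=1}^N\min\big(\lambda_i(PAP),1/N\big),$$
with eigenvalues taken on $V$. Thus $\operatorname{ov}(K,k)=J(k/\operatorname{tr}k)$. The definition gives

$$J(A)\le\operatorname{rank}(A)/N,\qquad J(A)\le\operatorname{tr}(PA)\le\operatorname{tr}A. \tag{4}$$

Diagonalizing $PAP$ also gives

$$J(A)=\min_\Pi\big\{1-\operatorname{tr}\Pi/N+\operatorname{tr}(\Pi A)\big\}, \tag{5}$$

where $\Pi$ ranges over orthogonal projections onto subspaces of $V$. Hence $J$ is monotone for $\preceq$.

It is also subadditive. Take minimizers for $A$ and $B$, and project onto the intersection of their ranges. The codimension is at most the sum of the two codimensions, and neither trace term increases. So $J(A+B)\le J(A)+J(B)$.

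For $A=k/\operatorname{tr}k$, a minimizer in (5) satisfies $\operatorname{tr}(\Pi(K-A))=1-J(A)$. Since $K-A$ has trace zero, this proves (3).

We also use the following identity, for bounded kernels $T,H$ and a kernel $B$ of finite trace:

$$\operatorname{tr}\big(T(H\circ B)\big)=\mathbb E\,T(y,x)H(x,y)B(x,y)=\operatorname{tr}\big((T\circ\overline H)B\big). \tag{6}$$

## B Decomposition of Kernel Networks

Call a kernel $H$ *$\delta$-diffuse* if it has finite rank, $H(x,x)\le1$ for all $x$, and $\|H\|\le\delta$. A *$\rho$-network* is a network whose leaves may be arbitrary kernels of rank at most $\rho$.

**Theorem 5.** *Let $r\ge1$ and $\rho\ge r\log(1+10s\Delta)$. If $k$ is computed by a $\rho$-network of size at most $s$ and degree at most $\Delta$, then*
$$k=L+\sum_{g=1}^sH_g\circ B_g$$
*for kernels with the following properties:*

1. *$\operatorname{rank}L\le\rho$.*
2. *Each $H_g$ is $(1/r)$-diffuse and has rank at most $\rho^2$.*
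3. *$\sum_gB_g(x,x)\le e^{1/10}k(x,x)$ for all $x$.*
4. *Each $B_g$ is computed by a $\rho$-network of size at most $5s$ and degree at most $\Delta$.*

*If the network is real, all these kernels and networks are real.*

We first record a simple fact about diffuse factors.

**Lemma 6.** *If $T,H$ are bounded kernels of finite rank and $H(x,x)\le1$, then $\|T\circ H\|\le\|T\|$.*

*Proof.* Let $a,u$ be feature maps for $T,H$. Then $u\otimes a$ is a feature map for $T\circ H$. For a matrix $Z$ with $\|Z\|_F=1$, applying (1) to each row gives $\mathbb E|u^\top Za|^2\le\mathbb E|Za|^2\le\|T\|$. ∎

The next lemma performs one step of the decomposition. Discarding large eigenvalues alone would not suffice, since a small remainder can be amplified by later products. We therefore normalize the remainder at every point.

**Lemma 7.** *Let $A$ be a kernel of finite rank, $r\ge1$ and $\theta>0$. Then $A=L+H\circ D$, where*

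- *$\operatorname{rank}L\le r\log(1+1/\theta)$;*
- *$H$ is $(1/r)$-diffuse and $\operatorname{rank}H\le\operatorname{rank}A$;*
- *$D$ has rank at most one, and $L(x,x)+D(x,x)=(1+\theta)A(x,x)$.*

*If $A$ is real, so are $L$, $H$ and $D$.*

*Proof.* Let $\Phi$ be a feature map of minimal dimension, real if $A$ is real. For a subspace $W$ of the feature space, let $\Phi_W$ be the projection of $\Phi$ onto $W^\perp$. Set
$$h_W=\big(|\Phi_W|^2+\theta|\Phi|^2\big)^{1/2},\qquad u_W=\Phi_W/h_W,$$
with $u_W=0$ where $\Phi=0$.

Start from $W=\{0\}$. While $\mathbb E\,u_Wu_W^*$ has an eigenvalue greater than $1/r$, add a corresponding unit eigenvector $e\in W^\perp$ to $W$. This step multiplies $h_W(x)^2$ by $1-|\langle u_W(x),e\rangle|^2$.

Where $\Phi\ne0$, the ratio $h_W^2/|\Phi|^2$ always lies in $[\theta,1+\theta]$. Taking logarithms shows that, at every $x$, the sum of $|\langle u_W(x),e\rangle|^2$ over all steps is at most $\log(1+1/\theta)$. Each term has expectation greater than $1/r$. There are therefore at most $r\log(1+1/\theta)$ steps.

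For the final $W$, let $L$, $H$ and $D$ have feature maps $\Phi-\Phi_W$, $u_W$ and $h_W$, respectively. These satisfy all the claims. ∎

*Proof of Theorem 5.* We may assume that the size is exactly $s$. Put $\theta=1/(10s\Delta)$. We construct, by induction on $j$, decompositions

$$k_j=L_j+\sum_{g\le j}H_g\circ B_{jg},\qquad\operatorname{rank}L_j\le\rho, \tag{7}$$

with the convention that $B_{jg}=0$ for $g>j$.

At a leaf, take $L_j=k_j$, $H_j=0$ and $B_{jg}=0$. Otherwise define $A_j$, and $B_{jg}$ for $g<j$, as follows:

| Unit $k_j$ | $A_j$ | $B_{jg}$ |
|---|---|---|
| $ak_i+bk_l$ | $aL_i+bL_l$ | $aB_{ig}+bB_{lg}$ |
| $k_i\circ k_l$ | $L_i\circ L_l$ | $L_i\circ B_{lg}+B_{ig}\circ k_l$ |

In both cases $k_j=A_j+\sum_{g<j}H_g\circ B_{jg}$. Since $\rho>2$, we have $\operatorname{rank}A_j\le\rho^2$. Lemma 7 gives $A_j=L_j+H_j\circ B_{jj}$. This establishes (7), and hence properties 1 and 2 with $L=L_s$ and $B_g=B_{sg}$.

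For property 3, evaluate all kernels at a fixed $(x,x)$ and put $m_j=L_j+\sum_gB_{jg}$. By (7), $m_j\ge k_j$. At a sum, $m_j\le(1+\theta)(am_i+bm_l)$. At a product,
$$m_j=(1+\theta)L_iL_l+L_i(m_l-L_l)+(m_i-L_i)k_l\le(1+\theta)m_im_l.$$
Induction gives $m_j\le(1+\theta)^{j\deg k_j}k_j$. In particular, $m_s\le e^{1/10}k_s$.

For property 4, fix $g$. Keep the $s$ original units, and add $L_1,\dots,L_s$ as leaves. Each $B_{jg}$ is either a leaf of rank at most one or is given by the table using at most three further units. The total size is at most $5s$. Induction in the table gives $\deg B_{jg}\le\deg k_j$. Every step preserves real kernels. ∎

## C Proof for the Spectral Gap Bound

This section proves Theorem 1. Write $\gamma=\gamma(K)$. Let $a(x)\in\mathbb C^N$ list the values of an orthonormal basis of $V$, so that $\mathbb E\,aa^*=I$ and $|a(x)|^2=N$. The feature map $aa^*-I$, with the Frobenius inner product, defines the kernel
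$$G(x,y)=|P(x,y)|^2-N,\qquad\|G\|=\gamma N.$$
These features are traceless matrices, so $\operatorname{rank}G\le N^2-1$. Since $\operatorname{tr}G=N^2-N$, it follows that

$$\gamma\ge1/(N+1). \tag{8}$$

**Lemma 8.** *If $H$ is $\delta$-diffuse and $B$ has finite trace, then*
$$J(H\circ B)\le\frac{\gamma\operatorname{rank}H}{\delta^2}+2\delta\operatorname{tr}B.$$

*Proof.* Let $u$ be a feature map for $\overline H$, and put $W=P\circ\overline H$. The nonzero eigenvalues of $W$ are those of
$$\mathbb E\,[aa^*\otimes uu^*]=I\otimes\mathbb E\,uu^*+\Omega,\qquad\Omega=\mathbb E\,[(aa^*-I)\otimes uu^*].$$
The first term has norm at most $\delta$. For the second,
$$\|\Omega\|_F^2=\mathbb E\,G(x,y)|H(x,y)|^2\le\|G\|\operatorname{tr}(H\circ\overline H)\le\gamma N.$$
Let $Z$ be the span of the eigenfunctions of $W$ with eigenvalue greater than $2\delta$. By Weyl's inequality, $\dim Z\le\gamma N/\delta^2$.

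Let $\Psi$ be a feature map for $B$, and let $U$ be the span of the vectors $\mathbb E[\overline{z(x)}\Psi(x)]$ for $z\in Z$. Projecting $\Psi$ onto $U$ and $U^\perp$ splits $B$ into kernels $B'+B''$, with $\operatorname{rank}B'\le\dim Z$.

By construction, $\langle B''z,z\rangle=0$ for all $z\in Z$. Thus $\operatorname{tr}(WB'')\le2\delta\operatorname{tr}B$. Subadditivity, (4) and (6) now give
$$J(H\circ B)\le\frac{\operatorname{rank}H\cdot\dim Z}{N}+\operatorname{tr}(WB''),$$
which proves the lemma. ∎

*Proof of Theorem 1.* Put $\delta=(\gamma s\Lambda^2)^{1/5}$. We may assume $\delta\le1$. Apply Theorem 5 with $r=1/\delta$ and $\rho=\Lambda/\delta$, and divide the decomposition by $\operatorname{tr}k$. Subadditivity and Lemma 8 yield
$$\operatorname{ov}(K,k)\le\frac\rho N+\frac{s\gamma\rho^2}{\delta^2}+2e^{1/10}\delta.$$
The middle term equals $\delta$. By (8) and $\rho>2$, the first term is at most $\gamma\rho^2\le\delta$. The total is less than $5\delta$. ∎

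## D Proof for the Separation of Real and Complex Networks

This section proves Theorem 2. The key lemma says that multiplying by a sufficiently diffuse real kernel reduces an operator norm by a constant factor.

**Lemma 9.** *Let $T$ be a bounded kernel of finite rank with $\|T\|\le\beta$ and $\|T\circ T\|\le\kappa$, where $\beta,\kappa>0$. Let $H$ be real and $\delta$-diffuse, with $\delta\le10^{-10}\beta^6/\kappa^3$. Then $T'=T\circ H$ satisfies*
$$\|T'\|\le0.6\,\beta,\qquad\|T'\circ T'\|\le\kappa.$$

*Proof.* The second claim is Lemma 6 applied to $T\circ T$ and $H\circ H$.

For the first, let $a$ be a feature map for $T$, and $u$ a real feature map for $H$. By (1), for every matrix $Y$,

$$\mathbb E|a^\top Ya|^2\le\kappa\|Y\|_F^2. \tag{9}$$

Again by (1), it suffices to bound $\|u^\top Za\|_{L^2}$ for complex matrices $Z$ with $\|Z\|_F=1$. Put $\theta=\beta/(10\sqrt\kappa)$. Split the singular value decomposition as $Z=Z_1+Z_2$, where $Z_1$ contains the singular values greater than $\theta$.

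*Large singular values.* Write $Z_1=\sum_i\sigma_ip_iw_i^\top$ with unit vectors $p_i,w_i$. Then $\sum_i\sigma_i\le\sum_i\sigma_i^2/\theta\le1/\theta$. Since $|u|\le1$, we have
$$\mathbb E|u^\top p_i|^4\le\mathbb E|u^\top p_i|^2\le\delta.$$
Taking $Y=w_iw_i^\top$ in (9) gives $\mathbb E|w_i^\top a|^4\le\kappa$. The triangle and Cauchy–Schwarz inequalities imply
$$\|u^\top Z_1a\|_{L^2}\le\frac{(\kappa\delta)^{1/4}}{\theta}\le10^{-3/2}\sqrt\beta.$$

*Small singular values.* For a real vector $u$ with $|u|\le1$ and any complex vector $v$,

$$|u^\top v|^2\le\tfrac12\big(|v|^2+|v^\top v|\big). \tag{10}$$

To see this, multiply $v$ by a phase so that $u^\top v$ is real. Then $|u^\top v|^2\le|\operatorname{Re}v|^2=\frac12(|v|^2+\operatorname{Re}v^\top v)$.

Apply (10) to $v=Z_2a$. We have $\mathbb E|v|^2\le\beta$. By (9),
$$\mathbb E|v^\top v|\le\sqrt\kappa\,\|Z_2^\top Z_2\|_F\le\sqrt\kappa\,\theta=\beta/10.$$
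Hence $\|u^\top Z_2a\|_{L^2}\le\sqrt{0.55\,\beta}$. The lemma follows because $(\sqrt{0.55}+10^{-3/2})^2<0.6$. ∎

**Proof of part 1.** Starting from $e^{i(x-y)}$, obtain each successive frequency by two squarings. The factors of $Q$ use $n(q-1)$ sums, whose weights supply the normalization. Multiplying the factors uses $n-1$ products. The total is $3nq-2$ units.

**Proof of part 2.** The kernel $Q$ is a projection, so $\|Q\|=1$, and $P=Q+\overline Q$. Adding two frequencies of $Q$ produces no carries in base four. Their sum therefore determines the unordered pair of indices $l$ in each of the $n$ factors. Each sum has at most $2^n$ ordered representations, so $\|Q\circ Q\|\le2^n$.

Put
$$r=10^{10}\,22^t\,8^n,\qquad\rho=6tsr.$$
Since $0.6^6>1/22$, we can apply Lemma 9 $t$ times in succession, with $\kappa=2^n$ and $\beta=1,0.6,\dots,0.6^{t-1}$. For any real $(1/r)$-diffuse kernels $H_1,\dots,H_t$, this gives
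$$\|Q\circ H_1\circ\dots\circ H_t\|\le0.6^t.$$
For a real kernel $B$ of finite trace, $Q$ and $\overline Q$ contribute equally to the following trace. By (6),

$$\operatorname{tr}\big(P(H_1\circ\dots\circ H_t\circ B)\big)\le2\cdot0.6^t\operatorname{tr}B. \tag{11}$$

Now apply Theorem 5 to $k$, then to every resulting $B_g$, and so on for $t$ rounds. This is permitted because all networks involved are real $\rho$-networks of size at most $5^ts$ and degree at most $2^s$, and
$$\log(1+10\cdot5^ts\,2^s)\le6ts.$$
We obtain
$$k=L_*+\sum_\pi H_{\pi,1}\circ\dots\circ H_{\pi,t}\circ B_\pi,\qquad\sum_\pi\operatorname{tr}B_\pi\le e^{t/10}\operatorname{tr}k,$$
where every $H_{\pi,i}$ is real and $(1/r)$-diffuse.

The kernel $L_*$ collects the low-rank terms. Round $i+1$ contributes at most $(5^ts)^i$ of them. Each is a product of $i$ kernels of rank at most $\rho^2$ and one of rank at most $\rho$. Therefore
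$$\operatorname{rank}L_*\le\sum_{i=0}^{t-1}(5^ts)^i\rho^{2i+1}\le(5^ts\rho^2)^t\le(C^t64^ns^3)^t$$
for an absolute constant $C$. Divide by $\operatorname{tr}k$ and apply subadditivity, (4) and (11). Since $0.6\,e^{1/10}<2/3$, part 2 follows.

**Proof of part 3.** The hypotheses imply $\tau\le n$. For $t\le n$, the inequality $s\ge2^n$ gives $C^t64^ns^3\le s^{C'}$ for an absolute constant $C'$. Take $t=\lfloor\tau/(C'+1)\rfloor$. If $t\ge1$, part 2 yields
$$\omega(s)\le2(2/3)^t+s^{-t}\le3(2/3)^t.$$
This bound is trivial if $t=0$. It gives the upper bound after adjusting the constants.

For the lower bound, take $t=\min(n,\lceil2\tau\rceil)$. Group the $n$ factors of $Q$ into $t$ blocks of at most $\lceil n/t\rceil$ factors each. Let $Q_1,\dots,Q_t$ be the block products, normalized to have unit diagonal, and put
$$k=\operatorname{Re}Q_1\circ\dots\circ\operatorname{Re}Q_t.$$
Then $\operatorname{tr}k=1$. Expand each $\operatorname{Re}Q_b$ as $(Q_b+\overline{Q_b})/2$, and keep only the term with no conjugates and the term with all conjugates. This shows that $k\succeq2^{1-t}K_{n,q}$, so the overlap is at least $2^{1-t}\ge4^{-\tau}$.

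Each $\operatorname{Re}Q_b$ is an average of at most $q^{\lceil n/t\rceil}$ cosine kernels, and a cosine kernel is a sum of two real leaves. The size is thus at most $4tq^{\lceil n/t\rceil}$. If $t=n$, this is $4nq\le s$. Otherwise $q^{n/t}\le\sqrt s$, and the size is at most $4nq\sqrt s\le s$. ∎

## E Proof for the Learning Bound

This section proves Theorem 3.

Given $f$, the estimator $\frac1m\sum_iy_iP(\cdot,x_i)$ is unbiased. Since $\|P(\cdot,x)\|^2=N$, its mean squared error, averaged over $f$, is at most $(1+\sigma^2)N/m$. The posterior mean under the correct model minimizes this error, which proves the first claim.

Fix $k\in\mathcal K$. Since $\operatorname{ov}(K,k)\le\omega\le\varepsilon$, at most $\varepsilon N$ eigenvalues of $PkP$ exceed $\omega/(\varepsilon N)$. Let $\Pi_k$ project onto the span of the remaining eigenfunctions in $V$. Every $g$ in the reproducing kernel Hilbert space of $k$ satisfies
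$$\|\Pi_kg\|^2\le\|\Pi_kk\Pi_k\|\,\|g\|_k^2\le\frac{\omega}{\varepsilon N}\|g\|_k^2.$$
With $\Gamma=k(X,X)$, the posterior mean has
$$\|\hat f\|_k^2=\mathbf y^\top\Gamma(\Gamma+\lambda I)^{-2}\mathbf y\le\frac{|\mathbf y|^2}{4\lambda_0}.$$
These bounds hold for every $k$ and every data set. Since $\mathbb E|\mathbf y|^2=(1+\sigma^2)m$, the selected kernel satisfies

$$\mathbb E\|\Pi_k\hat f\|^2\le\frac{(1+\sigma^2)\,\omega\,m}{4\varepsilon\lambda_0N}. \tag{12}$$

For each fixed $k$, the variable $Y_k=N\|(P-\Pi_k)f\|^2$ is chi-squared with at most $\varepsilon N$ degrees of freedom. Hence $\mathbb E\,e^{Y_k/4}\le2^{\varepsilon N/2}$. Jensen's inequality gives

$$\mathbb E\max_{k\in\mathcal K}Y_k\le4\log\big(|\mathcal K|\,2^{\varepsilon N/2}\big)\le6\varepsilon N. \tag{13}$$

Finally, write
$$f=(P-\Pi_k)f+\Pi_k\hat f+\Pi_k(f-\hat f).$$
Apply the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, and use (12), (13) and $\mathbb E\|f\|^2=1$. ∎

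## F Proof for Standard Primitive Kernels

This section proves Proposition 4. Put $\eta=\varepsilon/\Delta$. For each new primitive $A$, we construct a real network $\tilde A$ of size $O(d+\log^3(R/\eta))$ and degree $(R/\eta)^{O(1)}$ such that

$$\tilde A\preceq A,\qquad\tilde A(x,x)\ge e^{-\eta}A(x,x). \tag{14}$$

This suffices. Substituting these networks for the leaves gives $\tilde k\preceq k$ by the Schur product theorem, and $\tilde k(x,x)\ge e^{-\varepsilon}k(x,x)$. By monotonicity, subadditivity and (4),
$$J(k/\operatorname{tr}k)\le J(\tilde k/\operatorname{tr}\tilde k)+\varepsilon.$$

In the rest of this section, all functions of kernels are applied pointwise.

**Exponentials.** Let $z$ be a kernel with $z(x,x)\le Z$. Comparing Taylor coefficients gives $(1+z/m)^m\preceq e^z$. On the diagonal, the ratio of the two sides is at least $e^{-Z^2/(2m)}$. Choose the least power of two $m\ge\max(1,Z^2/\eta)$. Then the ratio is at least $e^{-\eta/2}$, and the approximation uses $O(1+\log m)$ further units.

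**RBF kernels.** An RBF kernel is a real leaf times $e^z$, where $z=\psi(x)^\top\psi(y)$. The kernel $z$ has size $O(d)$ and diagonal at most $R^2$. The preceding construction gives (14).

**Rational quadratic kernels.** Put $b=|\psi|^2$ and
$$z(x,y)=\frac{b(x)b(y)+2\psi(x)^\top\psi(y)}{(1+b(x))(1+b(y))}.$$
This kernel has size $O(d)$, and $z(x,x)\le1-\zeta$ with $\zeta=(1+R^2)^{-2}$. We have
$$1+|\psi(x)-\psi(y)|^2=(1+b(x))(1+b(y))(1-z(x,y)).$$
The primitive is therefore a real leaf times $e^{\alpha\ell(z)}$, where $\ell(z)=\sum_{j\ge1}z^j/j$.

To approximate $\ell$, define $F_{l,i}(z)=\sum_{h=1}^{2^l}h^iz^{2^l-h}$. These polynomials obey a recursion with nonnegative coefficients:
$$F_{0,i}=1,\qquad F_{l+1,i}=z^{2^l}F_{l,i}+\sum_{j=0}^i\binom ij2^{l(i-j)}F_{l,j}.$$
Expanding $1/(2^{l+1}-h)$ as a geometric series gives
$$\ell(z)=\sum_{l\ge0}z^{2^l}\sum_{i\ge0}2^{-(l+1)(i+1)}F_{l,i}(z).$$
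Let $\tilde\ell$ keep the terms with $l<p$ and $i<I$. It has a network of size $O(pI^2)$ and degree at most $2^p$ in $z$. Its coefficients lie between zero and those of $\ell$. Since $h/2^{l+1}\le1/2$, on $[0,1-\zeta]$ we have
$$0\le\ell-\tilde\ell\le2^{-I}\log(1/\zeta)+\zeta^{-1}e^{-\zeta2^p}.$$
Taking $p,I=O(\log(R/\eta))$ makes this at most $\eta/(2\alpha)$. Applying the exponential construction to $\alpha\tilde\ell(z)$, with $Z=\alpha\log(1/\zeta)$, gives (14). ∎
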